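\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newenvironment{summary}{\begin{quote}\itshape}{\end{quote}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cin}{c_{\mathrm{in}}}
\newcommand{\cout}{c_{\mathrm{out}}}
\DeclareMathOperator{\Span}{span}

\title{The Noise-Transmission Burden by Reflection and Counting:\\
Short Proofs of the Error Floor and the Width Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kang, Liu, Qian and Cheng proved that a noise predictor which sees a $d$-dimensional noisy image through a linear map of rank $r$ has risk at least $d-r$, and that its optimal risk is $d-r+O(\sigma^{-2})$ at noise level $\sigma$.
We obtain both statements from one identity.
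Reflecting the discarded noise leaves the network input unchanged, so the parallelogram law splits off exactly $d-r$ from the risk of every predictor.
An explicit affine decoder makes the rest $O(\sigma^{-2})$.
The proof uses neither conditional expectations nor independence of Gaussian projections, and it extends directly to general targets with output preconditioning.
We also prove the same authors' spectral formula for model width, by solving $j-1$ homogeneous linear equations in $j$ unknowns.
All three theorems are recovered at full strength, with self-contained proofs.
\end{abstract}

\section{Introduction}
How much must one know about the optimal denoiser to show that noise prediction fails behind a narrow input layer?
Li and He \cite{jit} observed this failure in pixel-space diffusion Transformers.
Kang, Liu, Qian and Cheng \cite{kang} explained it as a \emph{noise-transmission burden}: the network is asked to cancel noise that its input layer has thrown away.
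Their main result, Theorem~1 of \cite{kang}, gives the resulting error floor and shows that it is sharp at high noise.
Two further theorems treat skip connections and hidden width.

The existing proof of the floor goes through the Bayes predictor.
It splits the posterior error into two components, evaluates one by Gaussian independence, and converts the other into a posterior image error, which a separate lemma bounds.
Kim \cite{kim} also reaches the lower bound through the conditional mean and independence.
The width theorem has the longest proof in \cite{kang}, involving a decomposition of the hidden features and an optimization of a trace over subspaces.
Appendix~\ref{app:related} compares these arguments with ours and credits the classical ideas that we use.

We work with an arbitrary network and never solve for the best one.
For the floor, we compare two noise vectors that the network cannot tell apart.
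For the width, we find directions in which its output is merely an affine function of the noisy patch.
This gives three short proofs.
The statements are those of \cite{kang} and keep their numbers, with explicit constants in place of the $O$-terms.

\begin{enumerate}
\item \textbf{One reflection gives the error floor and its sharpness.}
Theorem~\ref{thm:floor} follows from the parallelogram law and the substitution of one affine decoder.

\item \textbf{The same identity covers output preconditioning.}
A general target and a skip connection only change the coefficient of the reflected term (Theorem~\ref{thm:skip}).

\item \textbf{Counting equations gives the width formula.}
With $k$ hidden coordinates beyond the patch dimension, we find orthonormal directions $v_{k+1},v_{k+2},\dots$ such that the error along $v_j$ is at least the $j$-th residual eigenvalue (Theorem~\ref{thm:width}).
\end{enumerate}

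\section{Problem setup}
Let $X\in\R^d$ be a clean image with $\E\|X\|^2<\infty$, and put $\mu=\E X$ and $V=\E\|X-\mu\|^2$.
The observation is
\[
 Y=X+\sigma\varepsilon,\qquad \sigma>0,
\]
where $\varepsilon\sim\mathcal N(0,I_d)$ is independent of $X$.
We drop the time index, so $X,Y,\sigma$ are the $X_1,Y_t,\sigma_t$ of \cite{kang}.

An \emph{input bottleneck} is a deterministic matrix $A\in\R^{r\times d}$ of rank $r<d$.
A \emph{decoder} is any measurable map $f:\R^r\to\R^d$.
Decoders of infinite risk are allowed, since they do not affect any infimum below.
Decoders and scalar coefficients may depend on $\sigma$, while $A$ and the law of $X$ do not.
Write
\[
 P=A^\top(AA^\top)^{-1}A,\qquad Z=\varepsilon-P\varepsilon
\]
for the orthogonal projector onto the row space of $A$ and the discarded noise.
Then $PY$ is a linear function of $AY$, and
\begin{equation}\label{eq:basic}
 AY=AX+\sigma AP\varepsilon,\qquad
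 \E\|Z\|^2=\operatorname{tr}(I-P)=d-r.
\end{equation}

\section{Theory}

\subsection{A reflection of the noise gives the error floor}
\begin{summary}
The network gives the same answer for the noise vectors $P\varepsilon+Z$ and $P\varepsilon-Z$, so its average squared error on the pair is at least $\|Z\|^2$.
\end{summary}

How close can a decoder come to this limit?
At high noise it is enough to rescale the centered input.

\begin{theorem}[Noise recovery behind a bottleneck]\label{thm:floor}
For every $\sigma>0$,
\[
 d-r\;\le\;\inf_f\E\|\varepsilon-f(AY)\|^2
 \;\le\; d-r+\sigma^{-2}\,\E\|P(X-\mu)\|^2 .
\]
In particular, the infimum is $d-r+O(\sigma^{-2})$ as $\sigma\to\infty$.
\end{theorem}

Converting a noise estimate into an image estimate multiplies the squared error by $\sigma^2$.

\begin{corollary}[Induced denoising error]\label{cor:floor}
For $\widehat X=Y-\sigma f(AY)$ and every $\sigma>0$,
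\[
 \sigma^2(d-r)\le\inf_f\E\|\widehat X-X\|^2\le\sigma^2(d-r)+V .
\]
\end{corollary}

An image predictor, by contrast, achieves risk $V$ at every noise level by returning $\mu$.

\subsection{A skip connection only rescales the reflected term}
\begin{summary}
If $Z$ enters the error with coefficient $\gamma$, the floor is $\gamma^2(d-r)$.
\end{summary}

Consider a general target and a preconditioned estimate in the form of \cite{edm},
\[
 T=\alpha X+\beta\varepsilon,\qquad
 \widehat T=cY+\cout f(\cin AY).
\]
The coefficients are deterministic, $c$ is the skip coefficient, and $\cin,\cout\ne0$.

\begin{theorem}[Preconditioned prediction behind a bottleneck]\label{thm:skip}
For every $\sigma>0$,
\[
 0\;\le\;\inf_f\E\|T-\widehat T\|^2-(\beta-c\sigma)^2(d-r)
 \;\le\;\big\{(\alpha-\beta/\sigma)^2+(\alpha-c)^2\big\}\,V .
\]
\end{theorem}

When $\kappa=\alpha-\beta/\sigma\ne0$, the relation $T=\kappa X+(\beta/\sigma)Y$ turns $\widehat T$ into the image estimate
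\begin{equation}\label{eq:convert}
 \widehat X=\frac{\widehat T-(\beta/\sigma)Y}{\kappa}
 =\tilde c\,Y+\frac{\cout}{\kappa}f(\cin AY),
 \qquad \tilde c=\frac{c-\beta/\sigma}{\kappa}.
\end{equation}

\begin{corollary}[Induced denoising error with a skip]\label{cor:skip}
The estimate \eqref{eq:convert} satisfies
\[
 0\le\inf_f\E\|\widehat X-X\|^2-\tilde c^{\,2}\sigma^2(d-r)
 \le\big\{1+(1-\tilde c)^2\big\}\,V .
\]
The right side is $O(1)$ if $\tilde c$ stays bounded as $\sigma\to\infty$.
\end{corollary}

\subsection{Counting equations determines the required width}
\begin{summary}
If the noisy patch is affinely recoverable and there are $k$ extra hidden coordinates, then $k$ linear conditions on a direction suffice to make the output along it affine in that patch.
\end{summary}

What limits accuracy when the network sees all of $Y$?
Fix a patch $m$ of dimension $d_p$, with clean and noisy values $X_m$ and $Y_m$, and a width $d_h\ge d_p$.
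The network computes a measurable representation $h(Y)\in\R^{d_h}$ and predicts the noise in the patch by an affine output layer.
The induced image estimate is
\[
 \widehat X_m=Y_m-\sigma\big(W_\varepsilon h(Y)+b_\varepsilon\big).
\]

\begin{assumption}[Affine recovery \cite{kang}]\label{ass}
The representation $h(Y)$ is square-integrable, and $Y_m=Wh(Y)+b$ almost surely for some deterministic $W$ and $b$.
\end{assumption}

Let $D=\E[X_m\mid Y]$ be the population denoiser, let $\ell(Y_m)$ be the least-squares affine estimate of $X_m$ from $Y_m$, and put $R=D-\ell(Y_m)$.
Let $\lambda_1\ge\dots\ge\lambda_{d_p}\ge0$ be the eigenvalues of $\operatorname{Cov}(R)$, with orthonormal eigenvectors $q_1,\dots,q_{d_p}$.

\begin{theorem}[Best approximation at a given width]\label{thm:width}
Put $k=d_h-d_p$. Over representations satisfying Assumption~\ref{ass},
\[
 \inf_{h,W_\varepsilon,b_\varepsilon}\E\|\widehat X_m-D\|^2=\sum_{j>k}\lambda_j .
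\]
With a suitable output layer, $h(Y)=(Y_m,Q^\top R,0)$ attains the infimum, where $Q$ has columns $q_1,\dots,q_{\min\{k,d_p\}}$.
\end{theorem}

\begin{corollary}[Least width for a given tolerance]\label{cor:width}
For $\delta\ge0$, the least width at which $\E\|\widehat X_m-D\|^2\le\delta$ is attainable under Assumption~\ref{ass} is
\[
 d_p+\min\Big\{k\in\{0,\dots,d_p\}:\ \sum_{j>k}\lambda_j\le\delta\Big\}.
\]
\end{corollary}

Appendix~\ref{app:proofs} proves all six statements.

\section{Conclusion}
The contribution here is a simpler derivation of known theorems.
The original proof of Theorem~\ref{thm:floor} was already short, and there the main saving is in the tools required.
The saving in length is larger for Theorems~\ref{thm:skip} and~\ref{thm:width}.
The limitations of \cite{kang} remain: the bottleneck is linear, the width formula needs Assumption~\ref{ass}, and each noise level is treated on its own.

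\begin{thebibliography}{99}
\bibitem{ey} C.~Eckart and G.~Young. The approximation of one matrix by another of lower rank. \emph{Psychometrika} 1 (1936), 211--218.
\bibitem{endo} Y.~Endo and M.~Kobayashi. How much must a diffusion network amplify its input? Bounds and measurements for noise and clean-data prediction. arXiv:2612.41725.
\bibitem{fan} K.~Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. \emph{Proc. Natl. Acad. Sci. USA} 35 (1949), 652--655.
\bibitem{ghs} G.~H. Golub, A.~Hoffman and G.~W. Stewart. A generalization of the Eckart--Young--Mirsky matrix approximation theorem. \emph{Linear Algebra Appl.} 88/89 (1987), 317--327.
\bibitem{kang} G.~Kang, P.~Liu, B.~Qian and X.~Cheng. The noise-transmission burden of diffusion network: Why image prediction can outperform noise prediction. arXiv:2610.34834, 2026.
\bibitem{edm} T.~Karras, M.~Aittala, T.~Aila and S.~Laine. Elucidating the design space of diffusion-based generative models. \emph{NeurIPS}, 2022.
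\bibitem{kim} D.~Kim. Analyzing learning-dynamics across loss and prediction choices for diffusion models. arXiv:2611.17967, 2026.
\bibitem{lecam} L.~Le~Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1 (1973), 38--53.
\bibitem{jit} T.~Li and K.~He. Back to basics: Let denoising generative models denoise. arXiv:2511.13720, 2025.
\bibitem{mirsky} L.~Mirsky. Symmetric gauge functions and unitarily invariant norms. \emph{Quart. J. Math. Oxford (2)} 11 (1960), 50--59.
\bibitem{parlett} B.~N. Parlett. \emph{The Symmetric Eigenvalue Problem}. SIAM, 1998.
\bibitem{rao} C.~R. Rao. The use and interpretation of principal component analysis in applied research. \emph{Sankhy\=a A} 26 (1964), 329--358.
\bibitem{wielandt} H.~Wielandt. An extremum property of sums of eigenvalues. \emph{Proc. Amer. Math. Soc.} 6 (1955), 106--110.
\bibitem{rae} B.~Zheng, N.~Ma, S.~Tong and S.~Xie. Diffusion Transformers with representation autoencoders. arXiv:2510.11690, 2025.
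\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Input bottlenecks}
\subsubsection{Proof of Theorem~\ref{thm:floor}}
\begin{proof}
The reflection $P\varepsilon+Z\mapsto P\varepsilon-Z$ is orthogonal, so it preserves the law of $(X,\varepsilon)$.
Hence, if $G\in\R^d$ is a measurable function of $(X,P\varepsilon)$ and $\gamma\in\R$, then $G+\gamma Z$ and $G-\gamma Z$ have the same law.
The parallelogram law gives, in $[0,\infty]$,
\begin{equation}\label{eq:reflect}
 \E\|G+\gamma Z\|^2
 =\tfrac12\E\big[\|G+\gamma Z\|^2+\|G-\gamma Z\|^2\big]
 =\gamma^2(d-r)+\E\|G\|^2 .
\end{equation}
By \eqref{eq:basic} we may take $G=P\varepsilon-f(AY)$ and $\gamma=1$.
Every decoder therefore has risk $d-r+\E\|G\|^2\ge d-r$.
The decoder $f(AY)=P(Y-\mu)/\sigma$ has $G=-P(X-\mu)/\sigma$, which gives the upper bound.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:floor}}
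\begin{proof}
Apply Theorem~\ref{thm:floor} to $\widehat X-X=\sigma\{\varepsilon-f(AY)\}$ and use $\E\|P(X-\mu)\|^2\le V$.
\end{proof}

\subsection{Output preconditioning}
\subsubsection{Proof of Theorem~\ref{thm:skip}}
\begin{proof}
Put $\gamma=\beta-c\sigma$ and $B=(\alpha-\beta/\sigma)P+(\alpha-c)(I-P)$.
Substituting $\varepsilon=Z+P(Y-X)/\sigma$ into $T-cY=(\alpha-c)X+\gamma\varepsilon$ gives
\[
 T-\widehat T=\gamma Z+BX-g(AY),\qquad
 g(AY)=\cout f(\cin AY)-(\gamma/\sigma)PY .
\]
Since $\cin,\cout\ne0$, the map $g$ ranges over all decoders as $f$ does. By \eqref{eq:reflect},
\begin{equation}\label{eq:exact}
 \E\|T-\widehat T\|^2=\gamma^2(d-r)+\E\|BX-g(AY)\|^2 .
\end{equation}
The last term is nonnegative.
For the constant $g=B\mu$ it equals $\E\|B(X-\mu)\|^2$, which is at most $\{(\alpha-\beta/\sigma)^2+(\alpha-c)^2\}V$.
\end{proof}

Identity \eqref{eq:exact} holds for every decoder.
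Its minimizer $g(AY)=B\,\E[X\mid AY]$ gives the exact optimal risk recorded in \cite[Appendix~A.2.1]{kang}, although the theorem does not need it.

The only properties of the law of $\varepsilon$ used so far are orthogonal invariance and identity covariance.
Theorems~\ref{thm:floor} and~\ref{thm:skip} thus hold for any such noise independent of $X$.
An example is the uniform law on the sphere of radius $\sqrt d$, for which $Z$ and $P\varepsilon$ are dependent when $0<r<d$.

\subsubsection{Proof of Corollary~\ref{cor:skip}}
\begin{proof}
By \eqref{eq:convert}, this is Theorem~\ref{thm:skip} with $(\alpha,\beta,c,\cout)$ replaced by $(1,0,\tilde c,\cout/\kappa)$.
\end{proof}

\subsection{Model width}
\subsubsection{Proof of Theorem~\ref{thm:width}}
\begin{proof}
Let $\mathcal A\subset L^2$ be the space of scalar affine functions of $Y_m$.
It has dimension $d_p+1$, because $\operatorname{Var}(u^\top Y_m)\ge\sigma^2\|u\|^2$ for all $u$.
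The coordinates of the least-squares errors $X_m-\ell(Y_m)$ and $X_m-D$ are orthogonal to $\mathcal A$, and hence so are those of their difference $R$.
In particular $\E R=0$.

\emph{Lower bound.}
Fix an admissible network and put $U=\widehat X_m-\ell(Y_m)$, so that its error is $U-R$.
The scalar affine functions of $h(Y)$ form a space $\mathcal H\subset L^2$ of dimension at most $d_h+1$.
By Assumption~\ref{ass}, $\mathcal H$ contains $\mathcal A$ and the coordinates of $U$.
Since $\dim(\mathcal H/\mathcal A)\le k$, the condition $v^\top U\in\mathcal A$ amounts to at most $k$ homogeneous linear equations in $v\in\R^{d_p}$.

For $j=k+1,\dots,d_p$ in turn, choose a unit vector
\[
 v_j\in\Span(q_1,\dots,q_j)
 \quad\text{with}\quad v_j^\top U\in\mathcal A
 \quad\text{and}\quad v_j\perp v_{k+1},\dots,v_{j-1}.
\]
This is possible because there are at most $k+(j-k-1)=j-1$ equations in $j$ unknowns. Then
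\[
 \E\|U-R\|^2
 \;\ge\;\sum_{j>k}\E\big(v_j^\top U-v_j^\top R\big)^2
 \;\ge\;\sum_{j>k}\E\big(v_j^\top R\big)^2
 \;\ge\;\sum_{j>k}\lambda_j .
\]
The first inequality holds because the $v_j$ are orthonormal.
The second holds because $v_j^\top U\in\mathcal A$ and $v_j^\top R\perp\mathcal A$.
The third holds because $\E(v_j^\top R)^2=\sum_{i\le j}\lambda_i(q_i^\top v_j)^2\ge\lambda_j$.
For $k\ge d_p$ the sums over $j$ are empty.

\emph{Attainment.}
The representation $h(Y)=(Y_m,Q^\top R,0)$ satisfies Assumption~\ref{ass}.
The noise prediction $\{Y_m-\ell(Y_m)-QQ^\top R\}/\sigma$ is affine in $h(Y)$.
It gives $\widehat X_m-D=-(I-QQ^\top)R$, whose mean square is $\sum_{j>k}\lambda_j$.
\end{proof}

The same count bounds each eigenvalue of $M=\E[(U-R)(U-R)^\top]$, and not only its trace.
For $1\le i\le d_p-k$, choose a unit vector $v\in\Span(q_1,\dots,q_{k+i})$ with $v^\top U\in\mathcal A$ that is orthogonal to the $i-1$ leading eigenvectors of $M$.
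The $i$-th largest eigenvalue of $M$ is then at least $v^\top Mv\ge\lambda_{k+i}$.
The network above attains all these bounds at once.

\subsubsection{Proof of Corollary~\ref{cor:width}}
\begin{proof}
The inclusion $\mathcal A\subseteq\mathcal H$ rules out widths below $d_p$.
At width $d_p+k$, the least error is $\sum_{j>k}\lambda_j$ and is attained.
This sum vanishes for $k=d_p$, so the stated minimum exists and gives the least width.
\end{proof}

\section{Related literature}\label{app:related}
\noindent\textbf{Proofs of the error floor.}
The six numbered results, and the explanation of the floor by noise in $\ker A$, are due to Kang et al.\ \cite{kang}.
We deduce the corollaries from the theorems essentially as they do.
Their proof of Theorem~\ref{thm:floor} has five steps: optimality of the conditional mean, an orthogonal splitting of its error, independence of uncorrelated Gaussian projections, conversion of a posterior noise error into a posterior image error, and a lemma bounding that error.
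They go through the steps again for Theorem~\ref{thm:skip}.
Our proofs have two steps, the identity \eqref{eq:reflect} and a substitution.

Kim \cite[Theorem~4]{kim} gives the lower bound $d-r$ by way of the conditional mean and independence of the null-space noise.
That theorem does not include the matching upper bound.
Endo and Kobayashi \cite[Proposition~2 and Corollary~4]{endo} bound the error of a noise predictor through its correlation with the noise.
They apply this to Jacobians of bounded rank, where the bound also depends on the Jacobian norm.

\medskip
\noindent\textbf{Symmetry and linear decoders.}
Averaging over two indistinguishable inputs is a standard device, familiar from symmetrization and from Le~Cam's two-point method \cite{lecam}.
Bounding an optimal risk by that of a linear estimator is also standard, and is used for denoisers in \cite[Theorem~1]{endo}.
Our decoder is the rescaled pseudoinverse of $A$ with a shift.
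What we add is the observation that these two devices suffice for the whole of Theorems~\ref{thm:floor} and~\ref{thm:skip}.

\medskip
\noindent\textbf{Proofs of the width formula.}
The optimal representation in Theorem~\ref{thm:width} is taken from \cite{kang}.
So is the idea of testing the error in directions that the extra features do not reach.
Their proof solves the normal equations for $\ell$, passes to a clean-image readout, and centers the variables.
It then decomposes $h$ using a right inverse of $W$ and a basis of $\ker W$, projects the error, and proves Ky Fan's trace inequality \cite{fan} to finish.
In our proof, orthogonality of least-squares errors replaces the normal equations, and one count of equations replaces the feature decomposition and the trace inequality.

\medskip
\noindent\textbf{Low-rank approximation.}
Theorem~\ref{thm:width} is a population analogue of the theorem of Golub, Hoffman and Stewart \cite{ghs} on low-rank approximation with some columns held fixed, which extends \cite{ey,mirsky}.
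Principal components of a regression residual appear in Rao \cite{rao}.
Zheng et al.\ \cite[Theorem~1]{rae} give an eigenvalue-tail bound for diffusion networks narrower than their tokens.
Finding a test vector by counting dimensions is the classical route to the Courant--Fischer and Weyl inequalities \cite{parlett}, and orthonormal vectors chosen along nested subspaces appear in Wielandt \cite{wielandt}.
We apply that technique directly to the condition $v^\top U\in\mathcal A$, and invoke none of these theorems.

\end{document}
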